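# Partner Locking in Asynchronous Gossip with Local Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gossip-based Bayesian learning, two neighboring agents fuse their samples and then perform $T$ local Langevin steps. Cycles may overlap, and an agent that finds a neighbor busy selects another one. We ask what this rule costs. We show that it can lock agents to their partners, because an agent that has just finished usually has no other idle neighbor. The outcome is decided by the maximum matchings of the communication graph. If an explicit matching condition holds, consensus takes time $\Theta(T)$. Otherwise it takes time $\Theta(T^2)$ when the cycle lengths are exponential. When the cycle length is fixed and the graph has a perfect matching, it takes time $\Theta(T^3)$. Thus a ring of five agents needs a bounded number of cycles per agent, while a ring of six needs order $T$ or $T^2$. Locking persists on arbitrarily large networks of bounded degree. On graphs with a perfect matching, we also find a sharp step-size threshold above which the algorithm samples from two-agent posteriors instead of the network posterior.

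## I. Introduction

Distributed Langevin algorithms allow a network to sample from a common posterior without sharing raw data [2]. Bhar, Bai, George and Busart [1] proposed an asynchronous version based on randomized gossip [3]. In each *cycle*, two neighbors fuse their samples and then carry out $T$ local computations. The analysis in [1] treats cycles one after another. The discussion of that analysis adds that cycles can run concurrently, with an agent re-selecting whenever the neighbor it chose is engaged. The authors expect re-selection to have little effect in a large, well-connected network.

In this paper, we determine the effect of this rule. When $T$ is large, nearly every agent that can be busy is busy. Two partners finish together, so each of them usually sees a single idle neighbor, namely the other. They pair again, although a second fusion carries no information from the rest of the network.

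We show that the severity of this *partner locking* is governed by the Gallai–Edmonds decomposition of the graph. We obtain the exact order of the consensus time on every connected graph for exponential cycle lengths, and a further loss of a factor $T$ for fixed lengths on graphs with a perfect matching. We then prove bounds that are uniform in the number of agents, and identify the distribution that a locked network samples.

The closest earlier work is by Even, Hendrikx and Massoulié [4], extended to stochastic gradients in [5]. They model busy agents by a loss network [6] and prove upper bounds on the convergence time, with activation rates tuned to the inverse of the busy times. We cover all faster clock rates and give matching lower bounds. Slow transitions under aggressive activation are known in wireless random access [7], and related models appear in the study of monomer–dimer systems [8] and adsorption [9]. Those works concern the occupation process itself rather than information carried by it. Moreover, re-selection destroys reversibility, so their equilibrium formulas are unavailable here. To our knowledge, the matching criterion, the consensus exponents and the sampling threshold are new.

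Section II gives the background and Section III the protocol. Section IV states the results, Section V works out examples, and Section VI concludes. The proofs are in Section VII.

**Notation:** The graph $\mathcal G(\mathcal V,\mathcal E)$ has $n$ agents and maximum degree $\Delta$. The neighbors of $i$ form the set $\mathcal N_i$, and $\lambda_2$ is the second smallest eigenvalue of the Laplacian. A *cut* is the set of edges leaving a nonempty proper subset $S\subset\mathcal V$. Positive constants $c,C$ may change from line to line and never depend on $T$ or the step size. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Preliminaries

### A. Bayesian inference and ULA

The target posterior is $p^*\propto\exp(-\sum_iE_i)$, where only agent $i$ knows the energy $E_i$. In [1], an active pair $\{u,v\}$ first performs the fusion

$$(w_u,w_v)\leftarrow\big(w_u-\beta(w_u-w_v),\ w_v-\beta(w_v-w_u)\big).\tag{1}$$

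Each of the two agents then iterates the unadjusted Langevin algorithm (ULA),

$$w_i\leftarrow w_i-\eta\nabla\tilde E_i(w_i)+\sqrt{2\eta}\,\xi,\qquad \tilde E_i=\frac{2}{np_i}E_i.\tag{2}$$

Here $\xi$ is a fresh standard Gaussian vector and $p_i=\frac1n\big(1+\sum_{j\in\mathcal N_i}|\mathcal N_j|^{-1}\big)$. This is the update of [1] with exact gradients and step size $\alpha=2\eta/n^2$. On a regular graph, $\tilde E_i=E_i$.

### B. Matchings

A path is *alternating* for a matching $M$ if its edges lie alternately outside and inside $M$. It is *augmenting* if, in addition, both ends are uncovered. Let $D$ be the set of agents that are uncovered by at least one maximum matching. We use three classical facts [10], [11].

- **(M1)** If $M$ has $\kappa$ fewer edges than a maximum matching $M^*$, then $M\triangle M^*$ contains $\kappa$ vertex-disjoint augmenting paths. If $M$ is maximum and covers $u\in D$, there is an alternating path from an uncovered agent to $u$ whose last edge is in $M$.
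- **(M2)** (Gallai–Edmonds.) If an agent outside $D$ has a neighbor in $D$, every maximum matching pairs it with an agent in $D$.
- **(M3)** A connected vertex-transitive graph has a matching that leaves at most one agent uncovered.

## III. Methodology

We study the protocol of [1] with overlapping cycles. Every agent is *idle* or *busy* and has an independent Poisson clock of rate one.

1. When the clock of an idle agent ticks, it selects a uniformly random idle neighbor, if there is one.
2. The edge between them is *activated*: they perform (1) and become busy.
3. While busy, they perform one step (2) per unit time. A final fraction of a unit uses the same fraction of $\eta$.
4. They become idle together. In the *static mode* the cycle has length $T$. In the *dynamic mode* the lengths are independent exponential variables with mean $T$.

The busy pairs and their remaining times form a Markov process, which we call the *schedule*. It does not depend on the samples. In the dynamic mode, the set of busy pairs alone is an irreducible finite Markov chain, and we take it as the state.

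Let $P_t$ be the product of the fusion matrices applied up to time $t$. Define

$$\psi(t)=\sup_\sigma\ \sup_{x\perp\mathbf 1,\ \|x\|=1}\mathbb E_\sigma\|P_tx\|^2,\qquad t_{\rm con}=\inf\{t:\psi(t)\le1/2\},$$

where $\sigma$ is the initial state of the schedule. A fusion on $uv$ lowers $\|x\|^2$ by $\gamma(x_u-x_v)^2$, where $\gamma=2\beta(1-\beta)$. Hence $\psi$ is nonincreasing, and it is submultiplicative by the Markov property. We call $t_{\rm con}$ the *consensus time*.

## IV. Theoretical results

**Assumption 1.** The graph is connected and undirected, $n\ge3$, $\beta\in(0,1)$ and $T\ge1$.

**Assumption 2.** Every $\nabla E_i$ is Lipschitz continuous.

### A. Consensus

**Condition 1.** The edges with at least one end in $D$ form a connected graph on all of $\mathcal V$.

Condition 1 fails whenever there is a perfect matching, because $D$ is then empty.

**Theorem 1.** *Suppose that Assumption 1 holds. With constants depending on $\mathcal G$ and $\beta$:*

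*(a) If Condition 1 holds, then $t_{\rm con}\asymp T$ in both modes.*

*(b) If Condition 1 fails, then $t_{\rm con}\asymp T^2$ in the dynamic mode, and $cT^2\le t_{\rm con}\le CT^3$ in the static mode.*

*(c) If $\mathcal G$ has a perfect matching, then $t_{\rm con}\asymp T^3$ in the static mode.*

In a large network, a few unpaired agents are present most of the time, and one might hope that they break the locks. The next theorem shows that size alone does not remove the slowdown.

**Theorem 2.** *Suppose that Assumption 1 holds and the mode is dynamic. Let $m$ be the largest stationary probability that a given agent is idle. With constants depending only on $\Delta$ and $\beta$,*

$$c\,\frac{T}{m\lambda_2}\le t_{\rm con}\le C\,\frac{T^2}{\lambda_2}.\tag{3}$$

*Moreover:*

*(a) If $\mathcal G$ is vertex-transitive, then $t_{\rm con}\ge c\,T\min\{n,\sqrt{\log T}\}/\lambda_2$.*

*(b) If $\mathcal G$ is obtained by attaching one leaf to every vertex of a vertex-transitive graph, then $t_{\rm con}\asymp T^2/\lambda_2$.*

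*(c) If $\mathcal G$ is a ring with $n\ge5$, then*

$$t_{\rm con}\ge\begin{cases}c\,n^2T\min\{n,\sqrt T\},& n\text{ odd},\\ c\,(n^2T^{3/2}+nT^2),& n\text{ even}.\end{cases}$$

For comparison, the consensus time would be $O(T/\lambda_2)$ if every edge were activated independently at rate $1/T$ [3].

### B. Convergence

For $S\subseteq\mathcal V$, let $Y^S$ be the Langevin diffusion

$$dY^S(s)=-\frac1{|S|}\sum_{i\in S}\nabla\tilde E_i(Y^S(s))\,ds+\sqrt{2/|S|}\,dB(s),\qquad Y^S(0)=w_0.$$

Its invariant density is proportional to $\exp(-\sum_{i\in S}\tilde E_i)$. On a regular graph, $Y^{\mathcal V}$ therefore targets $p^*$, whereas $Y^{\{u,v\}}$ uses the data of only two agents.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal G$ has a perfect matching. Start all samples at $w_0$, in the dynamic mode, from any state of the schedule. Fix $s>0$, and let $T\to\infty$ with $\eta T\to0$.*

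*(a) If $\eta T^2\to0$, there is a coupling under which, for every agent $i$,*

$$\mathbb E\|w_i(s/\eta)-Y^{\mathcal V}(s)\|^2\le C(\eta T^2+1/T).$$

*(b) If $\eta T^2\to\infty$, there are a random perfect matching $M$ and, given $M$, independent diffusions $Y^e$, $e\in M$, such that*

$$\max_{e\in M}\max_{i\in e}\|w_i(s/\eta)-Y^e(s)\|\to0\quad\text{in probability}.$$

*In the static mode, conclusion (b) holds under the weaker requirement $\eta T^3\to\infty$, provided that all agents start busy and the pairs have remaining times $2jT/n$, $j=1,\dots,n/2$.*

### C. Discussion on Results

The three exponents have simple causes. An unpaired agent moves through $D$ and changes partnerships at a constant rate per cycle. Without its help, two pairs must finish within $O(1)$ time of each other. In the dynamic mode this has probability of order $1/T$ per cycle. In the static mode the offset between two pairs is a random walk with steps of order one, and it needs order $T^2$ cycles to travel distance $T$.

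The gradient-bound condition in [1] asks that $\eta T$ be small. Theorem 3 shows that overlapping cycles can require $\eta T^2$, or even $\eta T^3$, to be small. Part (a) also shows that the weights $1/p_i$ should be dropped on an irregular graph with a perfect matching, since all agents then compute almost continuously.

Locking has a simple remedy. If the clocks have rate $r\ge1/T$, rescaling time turns the orders $T^2$ and $T^3$ into $rT^2$ and $r^2T^3$. Faster clocks therefore give slower consensus, and $r=1/T$, the scale used in [4], restores order $T$. The lower bound in (3) is unchanged by this rescaling. Consensus in time $O(T/\lambda_2)$ thus requires some agent to be idle for a constant fraction of the time.

## V. Examples

The statements in this section are consequences of the theorems, not simulations.

### A. Rings, complete graphs and stars

By (M3), a connected vertex-transitive graph has $D=\mathcal V$ when $n$ is odd and a perfect matching when $n$ is even. In a star, $D$ is the set of leaves. Theorem 1 gives the following orders for a fixed graph.

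| Network | Dynamic mode | Static mode |
|---|---|---|
| Star | $T$ | $T$ |
| Ring or complete graph, $n$ odd | $T$ | $T$ |
| Ring or complete graph, $n$ even | $T^2$ | $T^3$ |

The two networks used in the experiments of [1], rings of five and six agents, lie on opposite sides.

### B. 1D Gaussian toy problem

On the ring of six agents, take $E_1(w)=25w^2/2$ and $E_i(w)=w^2/2$ for $i\ge2$. The posterior variance is $1/30$. In the regime of Theorem 3(b), the three pairs have equilibrium variances $1/26$, $1/2$ and $1/2$, whichever matching is selected. As $s\to\infty$, the variance of the limiting network average tends to $3/26$, more than three times the correct value. Averaging the agents afterwards does not repair the error.

## VI. Conclusions

Skipping busy neighbors can slow gossip by a factor $T$ or $T^2$ and can change the distribution being sampled. Maximum matchings determine when a slowdown occurs. Two gaps remain. We have not determined the exact static order when Condition 1 fails and there is no perfect matching. For long rings in the dynamic mode, our bounds are $n^2T^{3/2}$ and $n^2T^2$, and we expect the lower one to be sharp.

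## VII. Supplementary Material

Call an edge *open* if both ends are idle. An open edge is activated at a rate in $[2/\Delta,2]$, and the total activation rate is at most $n$.

We track a matching $M_t$ of most recent partners. Initially it consists of the busy pairs. An activation of an edge of $M$ is a *repeat*. Any other activation is *fresh*: it inserts its edge into $M$ and deletes the pairs meeting that edge. A fresh activation is an *augmentation*, a *slide* or a *collision* according as it deletes zero, one or two pairs. Similar moves underlie the matching chains of [12], [13].

Agents uncovered by $M$ are *single*, and they are idle. Every pair in $M$ is either busy or *resting*, meaning that both members are idle. A rest ends at rate at least 2, since a tick of either member's clock ends it.

Lemmas 1–4 are proved in Section VII-D.

### A. Proof of Theorem 1

Start with a pair at the beginning of a cycle, and let $S$ consist of one of its members. With probability at least $e^{-1/2}>1/2$, the pair stays busy until time $T/2$. By Lemma 1,

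$$t_{\rm con}\ge T/2.\tag{4}$$

In the remaining lower bounds we may therefore assume that $T$ is large.

*Upper bound in (a).* Fix a cut. By Condition 1, it contains an edge $uv$ with $u\in D$. We apply Lemma 2 repeatedly with $\mathcal U=\mathcal V$.

While $M$ is not maximum, slide along an augmenting path until an augmentation occurs. Once $M$ is maximum, no augmentation is possible, and by (M1) further slides make $u$ single. One more application activates $uv$. This takes at most $n^2$ applications. Hence the cut is crossed within time $CT$ with probability at least $c$, and Lemma 1 proves (a).

*Lower bounds in (b) and (c).* Suppose that Condition 1 fails. Start with a maximum matching $M_0$ of $k$ busy pairs. Let $H$ be the graph on $\mathcal V$ whose edges are those of $M_0$ and those meeting $D$.

The graph $H$ is disconnected. If every edge of $M_0$ meets $D$, this is the failure of Condition 1. Otherwise some edge of $M_0$ avoids $D$. By (M2), neither of its ends has a neighbor in $D$, so it is a component of $H$ with $2<n$ agents.

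Let $\theta$ be the first time two pairs rest simultaneously. Before $\theta$ there is no collision, so $M$ stays maximum and all singles lie in $D$. Every fresh activation is then a slide, and so it meets $D$. Consequently, only edges of $H$ are activated before $\theta$. By Lemma 1, $t_{\rm con}\ge t$ whenever $\mathbb P(\theta\le t)<1/2$.

In the dynamic mode, cycles finish at total rate at most $k/T$. The total resting time up to $t$ therefore has mean at most $kt/(2T)$. At time $\theta$ a cycle finishes during a rest, so

$$\mathbb P(\theta\le t)\le\frac{k^2t}{2T^2}.\tag{5}$$

In the static mode, give the $j$-th pair remaining time $jT/k$, and follow each pair through its slides. Before $\theta$, the $i$-th rest of pair $j$ occupies the interval

$$(i-1)T+jT/k+[\,S_{j,i-1},\,S_{j,i}\,],$$

where $S_{j,i}$ is the total length of its first $i$ rests. The base points of these intervals are $T/k$ apart. Two rests can thus overlap only after the total resting time reaches $T/k$. For an integer $N$, the total resting time before $\min\{\theta,NT\}$ has mean at most $kN/2$. Markov's inequality gives (5) for $t=NT$. This proves both lower bounds in (b).

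If $M_0$ is perfect, there are no singles before $\theta$. The schedule then agrees, until $\theta$, with that of $k$ isolated pairs, whose rests are independent exponential variables of rate 2. By Kolmogorov's inequality, with probability at least $1-4k^3N/T^2$,

$$|S_{j,i}-i/2|\le\frac{T}{4k}\qquad\text{for all }j\le k,\ i\le N.$$

On this event, the $i$-th rest of pair $j$ lies in

$$(i-1)\big(T+\tfrac12\big)+\frac{jT}{k}+\Big[-\frac{T}{4k},\ \frac12+\frac{T}{4k}\Big].$$

These intervals are disjoint when $T>k$, and later rests begin after time $NT$. Hence

$$\mathbb P(\theta\le NT)\le4k^3N/T^2.\tag{6}$$

Taking $N=\lfloor T^2/(16k^3)\rfloor$ proves the lower bound in (c).

*Upper bounds in (b) and (c).* The dynamic bound follows from (3). For the static bound, fix a set $S$. It suffices to show that some edge of its cut becomes open within time $CT^3$ with probability at least $c$. Indeed, an open edge is activated within one further time unit with probability at least $2e^{-n}/\Delta$, and Lemma 1 then applies.

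If $T<4n$, it is enough that no clock ticks during $[0,T]$. If a busy pair crosses the cut, its edge opens by time $T$. We exclude these two cases.

Until a cut edge opens, the schedule agrees with two independent schedules on the subgraphs induced by $S$ and its complement. We work with these independent schedules. Fix a cut edge $uv$, and let $N_u(t)$ and $N_v(t)$ count the activations of $u$ and $v$. Take $h=\lceil6T\rceil$ and $t=CT^3$ as in Lemma 3. Let $F$ be the event that $u$ and $v$ are never idle together during $[0,t+h]$.

On $F$, agent $v$ is busy just before each activation of $u$. Successive activations of $u$ are more than $T$ apart, so an activation of $v$ lies between them. By symmetry,

$$|N_u(t)-N_v(t)|\le1.$$

Also, each idle period of $u$ lies within a single busy period of $v$. Thus $u$ is activated at least once in every $2T$ time units, and $N_u(t+h)\ge N_u(t)+3$. By independence and Lemma 3,

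$$\begin{aligned}\mathbb P(F)&\le\mathbb P\big(N_u(t)-N_v(t)\le1\big)\\&\le\mathbb P\big(N_u(t+h)-N_v(t)\le1\big)+\tfrac12\le\tfrac32-\mathbb P(F).\end{aligned}$$

Therefore $\mathbb P(F)\le3/4$, as required. ∎

### B. Proof of Theorem 2

*Upper bound in (3).* Fix an edge $uv$. Let $f_u,f_v$ be the first times its ends are idle, and put $a=\min\{f_u,f_v\}$. Each of $f_u,f_v$ is zero or exponential with mean $T$, and they are equal or independent. In every case,

$$\mathbb P(a\le T,\ |f_u-f_v|\le1)\ge c/T.$$

Consider the clocks of $u$, $v$ and their neighbors. With conditional probability at least $c$, their only tick in $[a,a+2]$ is a tick of $u$ after time $a+1$, at which $u$ selects $v$.

Thus, with probability at least $c/T$, the first activation involving $u$ or $v$ is $uv$, and it occurs by time $T+2$. It lowers the squared norm by $\gamma(x_u-x_v)^2$, where $x$ is the initial vector. Different edges give different activations, so these decreases add up. We obtain $\psi(T+2)\le1-c\lambda_2/T$, which gives the bound.

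*Lower bound in (3).* For the rest of the proof, run the schedule in stationarity from time $-\infty$, so that $M_t$ is stationary too. Before a fresh activation of an edge, that edge must open through one end finishing while the other is idle. The number $F_e$ of fresh activations of $e$ in $(0,t]$ therefore satisfies

$$\mathbb EF_e\le2mt/T.\tag{7}$$

Start from a unit eigenvector $\phi$ for $\lambda_2$. Group the activations of $e=uv$ according to the period of membership in $M$ to which they belong. There are at most $1+F_e$ nonempty groups, and no other activation touches $u$ or $v$ during a group.

Suppose that a group starts with difference $x_u-x_v=g$. It lowers $\|x\|^2$ by at least $\gamma g^2$ and changes $\langle x,\phi\rangle$ by at most $|g||\phi_u-\phi_v|$. The sum of $g^2$ over all groups is thus at most $1/\gamma$. By the Cauchy–Schwarz inequality and (7),

$$\mathbb E\big(1-\langle P_t\phi,\phi\rangle\big)^2\le\frac{\lambda_2}{\gamma}\Big(1+\frac{2mt}{T}\Big).$$

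If $\lambda_2\le\gamma/32$, the right side is at most $1/16$ for $t=\gamma T/(64m\lambda_2)$. Then $\psi(t)\ge9/16$, which proves the bound.

If $\lambda_2>\gamma/32$, it suffices to prove $t_{\rm con}\ge cT/m$. Choose a union $S$ of pairs and singles of $M_0$ with $n/4\le|S|\le3n/4$. Set $x=\mathbf 1_S-(|S|/n)\mathbf 1$, so that $\|x\|^2\ge3n/16$. Only agents involved in a fresh activation change their values, and they change by at most one. By (7),

$$\mathbb E\big[\|P_tx-x\|^2/\|x\|^2\big]\le Cmt/T.$$

Since $x$ is determined by the past of the schedule, this gives $\psi(cT/m)\ge9/16$.

*Stationary rates.* In stationarity, any set of states is entered and left at equal rates. An agent finishes cycles at rate at most $1/T$, and rests end at rate at least 2. It follows that

$$\mathbb P(u\text{ rests})\le\frac1{2T},\qquad \mathbb P(u,v\text{ rest in different pairs})\le\frac1{2T^2}.\tag{8}$$

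Collisions therefore occur at total rate at most $|\mathcal E|/T^2$. Augmentations increase $|M|$ by one, collisions decrease it by one, and nothing else changes it. Hence

$$\text{total rate of augmentations}\le|\mathcal E|/T^2.\tag{9}$$

*Part (a).* Let $M$ have $\kappa$ fewer edges than a maximum matching. As in [14], (M1) provides at least $\kappa-n/\ell$ disjoint augmenting paths with at most $\ell$ agents each. An augmentation touches at most two of them. Lemma 2 and (9) give

$$\tfrac12e^{-C\ell^2}(\mathbb E\kappa-n/\ell)\le C\ell T\cdot n/T^2.\tag{10}$$

Choosing $\ell=c\sqrt{\log T}$ yields $\mathbb E\kappa\le Cn/\sqrt{\log T}$. By (M3), there are at most $2\kappa+1$ singles. Symmetry and (8) now give $m\le C(1/n+1/\sqrt{\log T})$, and (3) applies.

*Part (b).* Take for $M^*$ the perfect matching formed by the leaf edges. Every path in $M\triangle M^*$ has at most four agents. Thus (10) holds with $\ell=4$ and without the term $n/\ell$, so $\mathbb E\kappa\le Cn/T$. The agents form two symmetry classes of equal size, and hence $m\le C/T$. The two sides of (3) then agree.

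*Part (c).* Number the edges cyclically. At a given location of the ring, consider the following events:

- $A_2$: two consecutive agents are idle;
- $A_4$: four consecutive agents are idle;
- $A'$: a pair is busy and both of its outer neighbors are idle.

We claim that

$$\mathbb P(A_2)\le1/T,\qquad\mathbb P(A_4)\le C/T^2,\qquad\mathbb P(A')\le C/T.\tag{11}$$

The first bound holds because an open edge is activated at rate at least one, while cycles on that edge finish at rate at most $1/T$.

On $A_4$, there are three possibilities. Two of the four agents may rest in different pairs, which is covered by (8). Otherwise they contain two adjacent singles, or they form a resting pair between two singles. In these two cases, an augmentation among the four agents follows within unit time with probability at least $c$. By (9) and symmetry, each edge has augmentation rate at most $1/T^2$. This proves the second bound.

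Finally, $A'$ leads into $A_4$ at rate $1/T$, and $A_4$ is left at a bounded rate. This proves the third bound.

Call a maximal interval of idle agents a *run*. Set $y_e=1$ if $e$ is a busy pair or the edge of a run of two agents. Set $y_e=1/2$ if $e$ lies inside a longer run, and $y_e=0$ otherwise. For the generator $\mathcal Q$ of the schedule, we claim that

$$\mathcal Qy_e=\frac{y_{e-2}+y_{e+2}-2y_e}{2T}+r_e,\qquad\mathbb E|r_e|\le C/T^2.\tag{12}$$

This is an approximate form of Glauber's linear equation for the Ising chain [15].

First suppose that neither $A_2$ nor $A'$ occurs within distance 10 of $e$. The only relevant transitions are completions of cycles. A completion that creates a run of two leaves $y$ unchanged. One that creates a run of three moves weight $1/2$ from the finished edge to the edge joining it to the idle neighbor. There are three configurations to check.

- If $e$ is a busy pair, its outer neighbor on either side is idle exactly when the corresponding $y_{e\pm2}$ is zero. Each idle outer neighbor contributes $-1/(2T)$ to $\mathcal Qy_e$.
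- If $e$ lies between two busy pairs, then $y_e=y_{e\pm2}=0$ and $\mathcal Qy_e=0$.
- If $e$ has one idle end, then $y_e=0$, $y_{e-2}+y_{e+2}=1$ and $\mathcal Qy_e=1/(2T)$.

In each configuration $r_e=0$.

Next suppose only that $A_4$ does not occur within distance 10 of $e$. An activation in a run of two leaves $y$ unchanged. The two edges of a run of three are activated at equal rates, and their contributions cancel. Only completions remain, so $|r_e|\le C/T$. In all states, $|r_e|\le C$. Together with (11), these bounds prove (12).

For an integer $1\le R\le n/4$, put

$$Z=\sum_j(1-|j|/R)_+\,y_{2j}.$$

Then $0\le Z\le R$. Summation by parts in (12) gives $\mathbb E|\mathcal QZ|\le2/(RT)+CR/T^2$.

Let $\Gamma=\mathcal Q(Z^2)-2Z\mathcal QZ$, the sum over all transitions of the rate times the squared jump of $Z$. By symmetry and (11), with probability at least $m-C/T$ the edge $2j$ is a busy pair whose left neighbor is a run of one and whose right neighbor is busy. Its completion then changes $Z$ by $-\frac12(1-|j|/R)_+$. Stationarity gives $\mathbb E\mathcal Q(Z^2)=0$, so

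$$\frac{cR}{T}\Big(m-\frac CT\Big)\le\mathbb E\Gamma\le2R\,\mathbb E|\mathcal QZ|\le\frac4T+\frac{CR^2}{T^2}.$$

Thus $m\le C(1/R+R/T)$. Taking $R=\lfloor\min\{\sqrt T,n/4\}\rfloor$ gives $m\le C(T^{-1/2}+1/n)$.

For even $n$, repeat the argument with $Z$ equal to the sum of $y_e$ over all even edges. The second differences in (12) now sum to zero, and we obtain $m\le Cn/T$. Combining the two estimates gives $m\le C\min\{T^{-1/2},n/T\}$. Substitution in (3) proves (c). ∎

### C. Proof of Theorem 3

*Part (a).* From any initial state, the total resting time up to $t$ has mean at most $C(1+t/T)$.

Charge each collision to the later of the two completions that began the rests it ends. Each completion is charged at most once, and a charged completion occurs while another pair rests. The expected number of collisions up to $t$ is therefore at most $C(1+t/T^2)$. The number of augmentations exceeds the number of collisions by at most $n/2$.

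Whenever $M$ is not perfect, Lemma 2 gives an augmentation within time $CT$ with probability at least $c$. Integrating over the starting time,

$$\int_0^t\mathbb P(M_r\text{ is not perfect})\,dr\le CT\Big(1+\frac{t+CT}{T^2}\Big).$$

So the expected time in $[0,t]$ during which some agent is idle is at most $C(T+t/T)$. Lemma 4, with $t=s/\eta$ and $t_{\rm con}\le CT^2$, proves (a).

*Part (b).* Let $\theta_0$ be the first time all agents are busy. By Lemma 2, from any state $M$ becomes perfect within time $CT$ with probability at least $c$. With a further probability $c$, the resting pairs then repeat within unit time and nothing else happens. Hence $\mathbb E\theta_0\le CT$, and $\eta\theta_0\to0$ in probability. Put $M=M_{\theta_0}$.

By (5), the probability that two pairs rest together during the next $s/\eta$ time units is at most $C/(\eta T^2)\to0$. Outside this event, the algorithm agrees with $n/2$ isolated two-agent networks driven by independent clocks and noises.

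Condition on the schedule up to $\theta_0$, on the event $\theta_0\le s/\eta$. By (14) below, the samples at time $\theta_0$ have mean squared distance at most $C\eta\theta_0$ from $w_0$. An isolated pair has consensus time at most $CT$ by Lemma 1. Its expected idle time in $[0,t]$ is at most $(1+t/T)/2$. Lemma 4 therefore gives, for each agent $i$ of an isolated pair $e\in M$,

$$\mathbb E\|w_i(s/\eta)-Y^e(s-\eta\theta_0)\|^2\le C(\eta\theta_0+\eta T+1/T).$$

The diffusions are independent because they use disjoint sets of noises. Their continuity proves (b).

In the static mode $\theta_0=0$, and (6) replaces the exceptional probability by $C/(\eta T^3)$. The rest of the argument is unchanged. ∎

### D. Useful Lemmas

**Lemma 1.** *Suppose that, from every state, each cut has an edge activated by time $h$ with probability at least $q$. Then $t_{\rm con}\le Cn^3h/(\gamma q)$. Conversely, suppose that from some state, some cut has no activation by time $h$ with probability greater than $1/2$. Then $t_{\rm con}\ge h$.*

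*Proof.* We use the sorting argument of [16]. Among the sorted entries of a unit vector $x\perp\mathbf 1$, two consecutive ones differ by at least $n^{-3/2}$. Split the agents at this gap. Until the cut is crossed, fusions keep each side within its initial range. The first crossing therefore lowers the squared norm by at least $\gamma n^{-3}$. So $\psi(h)\le1-q\gamma n^{-3}$, and submultiplicativity gives the first claim.

For the second claim, the vector $\mathbf 1_S-(|S|/n)\mathbf 1$ is unchanged until the cut of $S$ is crossed. ∎

**Lemma 2.** *The following statements hold in both modes, from any state of the schedule and of $M$, with constants depending only on $\Delta$.*

*(i) Let $z,u\in\mathcal U\subseteq\mathcal V$ be adjacent, with $z$ single. With probability at least $e^{-C|\mathcal U|}$, the first fresh activation touching $\mathcal U$ occurs within time $CT$ and is either $zu$ or an augmentation.*

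*(ii) Given an augmenting path with at most $\ell$ agents, an augmentation touching it occurs within time $C\ell T$ with probability at least $e^{-C\ell^2}$.*

*Proof.* Call an activation touching $\mathcal U$ *forbidden* unless it is $zu$, an augmentation, or a repeat of a pair not containing $u$. Consider the modified schedule in which forbidden activations have rate zero. Let $\tau$ be the time of its first fresh activation touching $\mathcal U$.

Before $\tau$, agent $z$ stays idle, and $u$ stays idle once it has finished. Hence $\mathbb E\tau\le T+\Delta/2$.

Let $J$ be the integral over $[0,\tau]$ of the suppressed rates. A forbidden open edge has a resting end within distance one of $\mathcal U$. Each such agent has on average at most $2+\mathbb E\tau/T\le C$ rests before $\tau$. During each rest, either the repeat or $zu$ is allowed and has rate at least $2/\Delta$. Therefore $\mathbb EJ\le C|\mathcal U|$.

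By Markov's inequality, $\tau\le CT$ and $J\le C|\mathcal U|$ hold together with probability at least $1/2$. Given the modified path, the true schedule can be coupled to follow it through time $\tau$ with probability $e^{-J}$. This proves (i).

For (ii), let $\mathcal U$ be the agents of the path, and apply (i) to its first edge. The outcome is either an augmentation or a slide that leaves an augmenting path with two fewer agents. At most $\ell/2$ applications are needed. ∎

**Lemma 3.** *Consider the static schedule on an induced subgraph of $\mathcal G$, with $T\ge4n$ and any initial state. Let $N_u(t)$ count the activations of $u$, and let $h=\lceil6T\rceil$. For $t\ge CT^3$, the laws of $N_u(t)$ and $N_u(t+h)$ are within total variation distance $1/2$.*

*Proof.* We extract independent Bernoulli delays from the schedule, in the spirit of the Mineka coupling [17]. We may assume that the subgraph has an edge. Call a state *calm* if no edge is open and all remaining times are at most $T-2$.

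A calm state is reached within time $T$ with probability at least $(1-e^{-2})^n$. To see this, require that each of the next $n$ activations comes within one time unit of the first moment, after the preceding activation, at which an edge is open. There are at most $n/2$ activations in $[0,T]$, so some open subinterval of length 4 contains none. Under our requirement, the state at its midpoint is calm.

Now start from a calm state at time zero, with $k\ge1$ busy pairs and remaining times $a_1,\dots,a_k$. Consider the paths on $[0,T]$ in which pair $j$ repeats after a rest of length $d_j\in[0,2]$ and there is no other activation. Along such a path, open edges exist for a total time of at most $2k$. These paths therefore have density at least $(2/\Delta)^ke^{-2kn}$ in $(d_1,\dots,d_k)$.

Consequently, with a fixed probability $c>0$, we may declare a *success* and generate the path by setting

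$$d_j=b+\zeta_j,$$

where $b\in\{0,1\}$ is a fair coin and the $\zeta_j$ are independent and uniform on $[0,1]$. Otherwise we use the residual law on $[0,T]$.

After a success, nothing happens during $[T,T+b]$. At time $T+b$, the remaining times are $a_j+\zeta_j$. Neither this state nor the activation counts depend on $b$. The coin only delays the entire future by $b$.

Repeat this procedure. Each attempt, including the search for a calm state, lasts at most $2T+1$ and succeeds with probability at least $c$. Put $K=16h^2$. Replace the first $K$ coins by zero, call the resulting count $N^0$, and let $t^0$ be the end of its $K$-th success. Then $\mathbb Et^0\le CKT\le CT^3$.

The sum $\Sigma$ of those $K$ coins is binomial and independent of $(N^0,t^0)$. Moreover, $N_u(r)=N^0(r-\Sigma)$ for $r\ge t^0+K$. The law of $\Sigma$ is unimodal with all point masses at most $K^{-1/2}$, so a shift by $h$ changes it by at most $h/\sqrt K=1/4$ in total variation. For $t\ge CT^3$, Markov's inequality gives $\mathbb P(t^0+K>t)\le1/4$. The two bounds add up to $1/2$. ∎

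**Lemma 4.** *Run the algorithm on a connected graph with agent set $S$, $|S|\ge2$, and energies $\tilde E_i$ with Lipschitz gradients. Let the initial samples be independent of the schedule and the noises, with $\mathbb E\|w_i(0)-w_0\|^2\le\delta\le C$. Suppose that $\eta\,t_{\rm con}\le1$. For $t\le s/\eta$, let $I$ be the expected time in $[0,t]$ during which some agent is idle. Then there is a coupling with*

$$\mathbb E\|w_i(t)-Y^S(\eta t)\|^2\le C(\delta+\eta\,t_{\rm con}+\eta I).$$

*Proof.* Between fusions, interpolate (2) by

$$dw_i=\chi_i(t)\big[-\eta\nabla\tilde E_i(w_i(\underline t))\,dt+\sqrt{2\eta}\,dB_i\big].\tag{13}$$

Here $\chi_i$ indicates that $i$ is busy, $\underline t\ge t-1$ is the start of its current step, and the $B_i$ are independent Brownian motions.

Condition on the schedule. Fusions do not increase the norm, and the gradients grow at most linearly. Gronwall's inequality thus bounds all second moments by $C$ on $[0,s/\eta]$. In particular, $w_i(t)-w_i(\underline t)$ has second moment at most $C\eta$.

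Let $P_{a,a+r}$ be the product of the fusions in $(a,a+r]$, acting coordinatewise. These products are contractions. Variation of constants and the Itô isometry give, within the same horizon,

$$\mathbb E\big[\|w(a+r)-P_{a,a+r}w(a)\|^2\ \big|\ \text{schedule}\big]\le C\eta r.\tag{14}$$

Now average over the schedule. Let $\bar w$ be the mean sample, and put $\varepsilon(t)=\sum_i\mathbb E\|w_i(t)-\bar w(t)\|^2$. The Markov property and (14) yield

$$\sqrt{\varepsilon(a+r)}\le\sqrt{\psi(r)\,\varepsilon(a)}+C\sqrt{\eta r}.$$

Iterating over intervals of length $2t_{\rm con}$ gives $\varepsilon(t)\le C(\delta+\eta\,t_{\rm con})$.

Drive $Y^S(\eta t)$ by the noise $\sqrt{2\eta}\,|S|^{-1}\sum_iB_i(t)$, which is independent of the schedule. Let $g(t)=\mathbb E\|\bar w(t)-Y^S(\eta t)\|^2$. Fusions preserve $\bar w$, so we may average (13) over the agents and subtract the equation of $Y^S(\eta t)$. Lipschitz continuity, the Cauchy–Schwarz inequality and the Itô isometry give

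$$g(t)\le C\delta+C\eta I+C\eta\int_0^t\big(g(r)+\varepsilon(r)+\eta\big)\,dr.$$

Since $t_{\rm con}\ge1/2$ by (4), Gronwall's inequality gives $g(t)\le C(\delta+\eta\,t_{\rm con}+\eta I)$. Adding the bound on $\varepsilon(t)$ completes the proof. ∎
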